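\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}

\title{\Large Randomized Exact Reconstruction of Multivariate Extended
Exponential Sums from Linearly Many Adaptively Chosen Fourier Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

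\begin{document}
\maketitle

\begin{abstract}
We study the recovery of extended exponential sums
$y(t)=\sum_{j=1}^M p_j(t)\,\ee^{2\pi\langle\lambda_j,t\rangle}$ in a fixed
number $d$ of variables from exact Fourier coefficients on $[0,P]^d$. The $p_j$
are polynomials, and an upper bound $N$ for the order of $y$ is given. If no
frequency component lies in $\frac{\ii}{P}\zz$, a randomized algorithm recovers
$y$ with probability arbitrarily close to one from an expected number of at most
$(2^{d-1}+1+o(1))N$ adaptively chosen coefficients. It uses polynomially many
exact operations and needs no separation or genericity assumption on $y$. The
leading constant is optimal for $d\le2$ and within a factor $1+2^{1-d}$ of the
optimum for $d\ge3$. Periodic components can be included if their indices lie in
a given finite set; the count then stays linear in $N$, with a constant depending
on the size of this set. Under the same assumption we give a deterministic
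algorithm that uses a fixed hyperbolic cross of $O(N\log^{d-1}N)$ indices. These
results extend the univariate theorem of Derevianko and Plonka. The earlier
multivariate method requires constant $p_j$, and it uses $(2N+1)^d$ coefficients
when frequency vectors may share components.\\
\textbf{Keywords:} multivariate exponential sums, extended exponential sums,
rational interpolation, Hankel matrices, hyperbolic cross, Fourier coefficients.\\
\textbf{AMS classification:} 41A20, 42B05, 65D15, 68W20, 94A12.
\end{abstract}

\section{Introduction}

Derevianko and Plonka \cite{DP} showed that a univariate extended exponential sum
\[
y(t)=\sum_{j=1}^M\Big(\sum_{m=0}^{n_j}\gamma_{j,m}t^m\Big)\ee^{2\pi\lambda_jt}
\]
of order $N=\sum_j(1+n_j)$ can be recovered from $2N+2$ of its Fourier
coefficients on $[0,P]$, provided that the given indices include those of the
$P$-periodic terms. Their method builds on \cite{PPD} and uses that the
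coefficients depend rationally on the index. The present paper extends this
theorem to any number of variables, with a number of coefficients that is still
linear in the order.

A $d$-variate \emph{extended exponential sum} is a function
\begin{equation}\label{model}
y(t)=\sum_{j=1}^Mp_j(t)\,\ee^{2\pi\langle\lambda_j,t\rangle},\qquad t\in\rr^d,
\end{equation}
with distinct $\lambda_j\in\cc^d$ and nonzero polynomials $p_j$, where
$\langle\lambda,t\rangle=\sum_l\lambda_lt_l$. It is \emph{proper} if all $p_j$
are constant. Let $V(y)$ be the span of $y$ and all its partial derivatives. The
\emph{order} of $y$ is $n(y):=\dim V(y)$, see \cite{Mo}. For $d=1$ this is the
order used in \cite{DP}, and for a proper sum it is the number of terms. We put
$C_j:=-\ii P\lambda_j$ and call the component $\lambda_{j,l}$ \emph{$P$-periodic}
if $C_{j,l}\in\zz$; this includes $\lambda_{j,l}=0$. For a finite set
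$K\subset\zz$ with $\kappa:=|K|$ let
\[
\Y_N^d(K):=\{y\text{ as in \eqref{model}}:\ n(y)\le N,\ \text{every integer }
C_{j,l}\text{ lies in }K\}.
\]
Given $N$ and $K$, we want to compute $y$, that is, $M$ and all $\lambda_j$ and
$p_j$, from few of the coefficients
\[
c_k(y):=\frac1{P^d}\int_{[0,P]^d}y(t)\,\ee^{-2\pi\ii\langle k,t\rangle/P}\,
\mathrm dt,\qquad k\in\zz^d .
\]
Some restriction on the periodic components is necessary, because
$\ee^{2\pi\ii\langle k,t\rangle/P}$ has only one nonzero coefficient.

The closest earlier work is that of Derevianko and H\"ubner \cite{DH}, who treat
proper sums. They use $O(dN)$ coefficients if, in every coordinate, the
components of the frequency vectors are pairwise distinct. Without this
assumption they use a full grid of $(2N+1)^d$ coefficients. For proper sums and
point values as data, Cuyt and Lee \cite{CL} reach the count $(d+1)N$ in the
generic case, Sauer \cite{Sa} gives an algorithm that uses $O(N^2\log^{2d-2}N)$
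fixed points, and Diederichs, Kolountzakis and Papageorgiou \cite{DKP} prove
uniqueness from $O(N\log^{d-1}N)$ fixed points. The recovery of extended sums
from moments is studied in \cite{Mo}. Adaptive algorithms for the related
problem of finding multidimensional recurrences are compared in \cite{BF}.

Our main result, Theorem~\ref{main}, concerns a randomized algorithm that chooses
its indices adaptively. For each $y\in\Y_N^d(\emptyset)$ it succeeds with
probability at least $1-\eta$, where $\eta>0$ is prescribed, and the expected
number of coefficients it reads is at most
\begin{equation}\label{count}
(2^{d-1}+1)\,N+O_d\big(N^{1-1/d}\ln^{d-1}(2N)\big).
\end{equation}
By Theorem~\ref{lower}, every method with this success probability must read in
expectation at least
\[
(1-\eta)\max\big\{(d+1)N,\ 2^{d-1}N-O_d(N^{1-1/d})\big\}
\]
coefficients for some $y$. As $N\to\infty$ and $\eta\to0$, the count
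\eqref{count} is therefore optimal for $d\le2$ and optimal up to the factor
$1+2^{1-d}\le5/4$ for $d\ge3$. Theorem~\ref{periodic} gives a linear count for
every fixed $K$, with a larger constant. For indices that must be fixed in
advance, Theorem~\ref{cross} gives a deterministic algorithm on a hyperbolic
cross with $O_{d,\kappa}(N\ln^{d-1}(2N))$ points.

Data and arithmetic are exact throughout. Zero tests, random draws, the
computation of the roots of a univariate polynomial and the evaluation of $\exp$
count as single operations. In this model the algorithms need polynomially many
operations for fixed $d$. We make no claim about noisy data.

The adaptive algorithm fills a grid of coefficients line by line. The completed
lines determine part of the denominator of the rational function on the next
line. A known pole costs one coefficient and an unknown pole costs two. Both
numbers are differences of ranks of Hankel forms, and the main step is to show
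that their sum over all lines telescopes. Several ingredients are borrowed.
Extending an array in a monomial order goes back to Sakata \cite{Sak}. The
majority vote in Section~\ref{sec:cross} is due to Feng and Rao \cite{FR}, and
hyperbolic index sets appear in coding theory in \cite{SH}. Stopping after a
random test is the early termination of Kaltofen and Lee \cite{KL}, and reusing
at other points a structure found at one random point is an idea of Zippel
\cite{Zi}.

\textbf{Outline.} Section~\ref{sec:grid} treats recovery from a full grid, and
Section~\ref{sec:hankel} derives the Hankel structure used by both algorithms.
Section~\ref{sec:cross} contains the deterministic algorithm.
Section~\ref{sec:adaptive} contains the adaptive algorithm, first without and
then with periodic components, followed by the lower bound.
Section~\ref{sec:concl} lists open questions.

\textbf{Notation.} We write $\nn=\{1,2,\dots\}$, $\nn_0=\nn\cup\{0\}$ and
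$[L]=\{1,\dots,L\}$. For multi-indices, $\le$ is the componentwise order and
$\prec$ is the lexicographic order, in which the first differing coordinate
decides. The zero polynomial has degree $-\infty$. After rescaling $t$ we assume
$P=1$.

\section{Rational Structure and Recovery from a Full Grid}\label{sec:grid}

Let $y\in\Y_N^d(K)$. The operators $D_l:=(2\pi\ii)^{-1}\partial/\partial t_l$
commute on $V(y)$. The characteristic polynomial $\chi_l$ of $D_l$ on $V(y)$ has
degree $n(y)$, and its roots are the numbers $C_{j,l}$. If $\psi$ is holomorphic
near these roots, then $\psi(D_l)$ is defined and is a polynomial in $D_l$.
Translation by $s$ in the variable $t_l$ acts on $V(y)$ as $\ee^{2\pi\ii sD_l}$.
With the entire functions
\[
E(z):=\frac{\ee^{2\pi\ii z}-1}{2\pi\ii},\qquad
\phi_k(z):=\int_0^1\ee^{2\pi\ii(z-k)s}\,\mathrm ds=\frac{E(z)}{z-k},
\quad k\in\zz,
\]
we thus have $\int_0^1v(t)\ee^{-2\pi\ii kt_l}\,\mathrm dt_l
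=(\phi_k(D_l)v)|_{t_l=0}$ for $v\in V(y)$. In particular,
\begin{equation}\label{rational}
c_k(y)=R_y(k)\quad\text{for }k\in(\zz\setminus K)^d,\qquad
R_y(z):=\Big(\prod_{l=1}^dE(D_l)(D_l-z_l)^{-1}y\Big)(0),
\end{equation}
and $R_y$ is a rational function. For a univariate sum $h$ and a polynomial
$q\ne0$, integration by parts gives a polynomial $p$ with
\begin{equation}\label{parts}
c_k(q(D)h)=q(k)\,c_k(h)-p(k)\quad(k\in\zz),\qquad\deg p<\deg q .
\end{equation}

We need the following form of the univariate result of \cite{DP}.

\begin{lemma}\label{uni}
Let $h\in\Y_N^1(K)$ and $K\subset\Gamma\subset\zz$ with $|\Gamma|\ge2N$. Let $q$
be the monic polynomial of degree $n(h)$ with $q(D)h=0$. Then $q$ is the only
monic polynomial $\tilde q$ of least degree for which the system
\begin{equation}\label{lin}
\tilde q(k)\,c_k(h)=\tilde p(k)\quad(k\in\Gamma),\qquad
\deg\tilde p<\deg\tilde q,
\end{equation}
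has a polynomial solution $\tilde p$. Moreover, $h$ is the only function in the
kernel of $q(D)$ with the given coefficients on $\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{parts}, $q$ satisfies \eqref{lin}. Let $\tilde q$ satisfy \eqref{lin}
with $\deg\tilde q\le\deg q$, and put $\tilde h:=\tilde q(D)h$. By \eqref{parts},
$c_k(\tilde h)=p_1(k)$ on $\Gamma$ with $\deg p_1<\deg\tilde q$. Since
$q(D)\tilde h=0$, also $q(k)c_k(\tilde h)=p_2(k)$ on $\zz$ with
$\deg p_2<\deg q$. The polynomial $qp_1-p_2$ has degree less than $2N$ and
vanishes on $\Gamma$. Hence $qp_1=p_2$, which forces $p_1=p_2=0$. So
$c_k(\tilde h)=0$ if $k\in\Gamma$ or $q(k)\ne0$. This covers all integers, and
therefore $\tilde h=0$ and $\tilde q=q$.

A function in the kernel of $q(D)$ lies in $\Y_N^1(K)$. If its coefficients
vanish on $\Gamma$, then $\tilde q=1$ satisfies \eqref{lin} for it, so it is zero
by the first part.
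\end{proof}

Thus $h$ is found by solving linear systems and factoring $q$. For $K=\emptyset$
the lemma also shows that the denominator of $R_h$ in lowest terms has degree
exactly $n(h)$.

For each $l\in[d]$ fix distinct integers $k_{l,1},k_{l,2},\dots$, called
\emph{nodes}, of which the first $\kappa$ form the set $K$. Put
$L:=\max\{\kappa,2N\}$ and $k(a):=(k_{1,a_1},\dots,k_{l,a_l})$ for $a\in\nn^l$.
Let $T_l$ be the restriction to $t_1=\dots=t_l=0$. The \emph{slice}
\[
y_a:=T_l\prod_{r=1}^l\phi_{k_{r,a_r}}(D_r)\,y,\qquad a\in\nn^l,
\]
is the function of $t_{l+1},\dots,t_d$ with the Fourier coefficients
$c_k(y_a)=c_{(k(a),k)}(y)$. For $l=d$ it is the number $c_{k(a)}(y)$. Since $T_l$
commutes with $D_{l+1},\dots,D_d$, all elements of $T_lV(y)$, and so all slices,
belong to $\Y_N^{d-l}(K)$ for $l<d$.

\begin{lemma}\label{grid}
Every $y\in\Y_N^d(K)$ can be computed from the grid coefficients $c_{k(a)}(y)$,
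$a\in[L]^d$.
\end{lemma}

\begin{proof}
For $d=1$ this is Lemma~\ref{uni}. For $d>1$ we compute the slices
$y_{(1)},\dots,y_{(L)}$ by induction and choose a basis $g_1,\dots,g_m$ of their
span. Extend it to a basis $(g_s)$ of $T_1V(y)$. This space contains all
functions $y(t_1,\cdot)$, so $y=\sum_sh_s(t_1)g_s(t_2,\dots,t_d)$. Each $h_s$ is
annihilated by $\chi_1(D_1)$ and hence lies in $\Y_N^1(K)$. Its coefficient with
index $k_{1,b}$ is the $s$-th coordinate of $y_{(b)}$. By Lemma~\ref{uni},
$h_s=0$ for $s>m$, and $h_1,\dots,h_m$ can be computed.
\end{proof}

The common kernel of $\chi_1(D_1),\dots,\chi_d(D_d)$ is spanned by at most $N^d$
functions $t^\mu\ee^{2\pi\langle\lambda,t\rangle}$. Hence, for fixed $d$, this
computation takes polynomially many operations in $L$. The same holds for the
linear algebra with elements of $T_lV(y)$ below.

\section{Hankel Structure of the Fourier Coefficients}\label{sec:hankel}

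Let $0\le l\le d$, and let $a,\bar a\in[L]^l$ satisfy $\bar a\le a$, with
$\bar a_r=1$ whenever $a_r\le\kappa$. In coordinate $r$ we compare the node
$k_{r,a_r}$ with the first $\bar a_r-1$ nodes. Put
$\sigma:=\bar a-(1,\dots,1)$ and
\[
\psi_{r,s}(z):=E(z)\,(z-k_{r,a_r})^{\bar a_r-2-s}
\prod_{i<\bar a_r}(z-k_{r,i})^{-1},\qquad s\in\nn_0 .
\]
As $E$ vanishes on $\zz$, the only possible pole of $\psi_{r,s}$ is $k_{r,a_r}$,
and $\psi_{r,0}$ is entire. Call $s\in\nn_0^l$ \emph{admissible} if $s_r=0$
whenever $a_r\le\kappa$. For admissible $s$ we can define
\begin{equation}\label{Fs}
\omega:=\prod_{r=1}^l\psi_{r,0}(D_r),\qquad
X^s:=\prod_{r=1}^l(D_r-k_{r,a_r})^{-s_r},\qquad
F_s:=T_l\,\omega X^sy ,
\end{equation}
and then $F_s=T_l\prod_r\psi_{r,s_r}(D_r)y$.

\begin{lemma}\label{known}
Suppose that the grid coefficients $c_{k(b)}(y)$ are known for all $b\in[L]^d$
with $(b_1,\dots,b_l)\prec a$. Then $F_s$ can be computed for every admissible
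$s\prec\sigma$. Moreover, $F_\sigma-\theta y_a$ can be computed, where
$\theta\ne0$ is a known constant.
\end{lemma}

\begin{proof}
For $0\le s\le\sigma_r$ the rational function $\psi_{r,s}/E$ vanishes at infinity
and has only simple poles. By partial fractions, $\psi_{r,s}$ is a linear
combination of $\phi_{k_{r,a_r}}$ and the $\phi_{k_{r,i}}$ with $i<\bar a_r$. The
coefficient of $\phi_{k_{r,a_r}}$ is nonzero if and only if $s=\sigma_r$.

Now let $s\prec\sigma$, and let $r$ be the first coordinate in which they differ.
Expanding the first $r$ factors shows that
$T_r\prod_{i\le r}\psi_{i,s_i}(D_i)y$ is a known linear combination of slices
$y_b$ with $b\le(a_1,\dots,a_r)$ and $b_r<a_r$. All grid coefficients of these
slices are known, so Lemma~\ref{grid} yields them as functions. Applying the
remaining factors $\psi_{i,s_i}(D_i)$, $r<i\le l$, and restricting gives $F_s$.
For $s=\sigma$ we expand all $l$ factors. This gives $\theta y_a$ plus a known
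combination of slices $y_b$ with $b\prec a$.
\end{proof}

\section{Recovery from a Hyperbolic Cross}\label{sec:cross}

Put $\wt(b):=1$ for $b\le\kappa$ and $\wt(b):=b$ for $b>\kappa$, and let
\[
H:=\Big\{a\in\nn^d:\ \prod_{l=1}^d\wt(a_l)\le2N\Big\}\subset[L]^d .
\]
Let $\kappa':=\max\{\kappa,1\}$. At most $\kappa'x$ numbers $b$ satisfy
$\wt(b)\le x$, and $\sum_{b\le L}1/\wt(b)\le\kappa'+\ln(2N)$. Hence
\begin{equation}\label{sizeH}
|H|\le2N\kappa'\,(\kappa'+\ln(2N))^{d-1}.
\end{equation}
The next lemma is the majority vote of \cite{FR}. We include its proof.

\begin{lemma}\label{vote}
Let an $m\times m$ matrix have rank at most $N$, where $m>2N$, and let all its
antidiagonal entries be equal to $f$. Then $f$ can be computed from the entries
above the antidiagonal.
\end{lemma}

\begin{proof}
For row $i$ put $j:=m+1-i$. Consider the linear combinations of rows
$1,\dots,i-1$ that agree with row $i$ in columns $1,\dots,j-1$. If such
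combinations exist and all have the same entry in column $j$, then row $i$ votes
for this entry. This rule uses only entries above the antidiagonal.

By adding multiples of earlier rows to later rows, reduce the full matrix until
the first nonzero entries of the nonzero rows, the pivots, lie in distinct
columns. The first nonzero entry of a combination of rows $1,\dots,i$ then lies
in the pivot column of one of these rows. Suppose that $u$ pivots lie above the
antidiagonal and $v$ lie on it, so that $u+v\le N$.

If neither row $i$ nor column $j$ contains a pivot above the antidiagonal, then
row $i$ votes. If in addition $(i,j)$ is not a pivot, it votes for $f$. So $f$
receives at least $m-2u-v>v$ votes. If row $i$ votes for another value, then some
combination of rows $1,\dots,i$ has its first nonzero entry in column $j$, but no
combination of rows $1,\dots,i-1$ does. Then $(i,j)$ is a pivot. Hence at most
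$v$ votes are wrong, and $f$ has the majority.
\end{proof}

A set $G\subset\nn^d$ is a \emph{lower set} if $b\in G$ and $a\le b$ imply
$a\in G$.

\begin{theorem}\label{cross}
Every $y\in\Y_N^d(K)$ can be computed deterministically from the coefficients
$c_{k(a)}(y)$, $a\in H$, whose number is bounded by \eqref{sizeH}. For fixed $d$
the number of operations is polynomial in $N$ and $\kappa$. Conversely, if $G$ is
a lower set and the coefficients $c_{k(a)}(y)$, $a\in G$, distinguish all proper
sums in $\Y_N^d(K)$, then $H\subset G$.
\end{theorem}

\begin{proof}
We run through $a\in[L]^d$ in lexicographic order. For $a\in H$ the coefficient
is given. For $a\notin H$ we use Section~\ref{sec:hankel} with $l=d$ and
$\bar a_r=\wt(a_r)$. There are $m=\prod_r\wt(a_r)>2N$ multi-indices $\mu$ with
$0\le\mu\le\sigma$. Order them lexicographically and consider the matrix
\[
(F_{\mu+\nu})_{\mu,\nu}=\big((\omega X^\nu X^\mu y)(0)\big)_{\mu,\nu}.
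\]
Row $\mu$ is the image of $X^\mu y\in V(y)$ under a fixed linear map, so the rank
is at most $N$. The map $\mu\mapsto\sigma-\mu$ reverses the order. Hence the
antidiagonal entries equal $F_\sigma$, and the entries above them have
$\mu+\nu\prec\sigma$. Lemmas~\ref{known} and~\ref{vote} give $F_\sigma$ and thus
$c_{k(a)}(y)$. When the grid is complete, we apply Lemma~\ref{grid}. All matrices
have polynomial size for fixed $d$.

For the converse let $a\in H\setminus G$. If $a_l\le\kappa$, put
$h_l(t):=\ee^{2\pi\ii k_{l,a_l}t}$. Otherwise let $h_l$ be a nontrivial
combination of $a_l$ distinct exponentials $\ee^{2\pi\ii Ct}$, $C\notin\zz$,
whose coefficients vanish at the $a_l-1$ nodes $k_{l,i}$ with $i<a_l$. Then
$h:=\prod_lh_l(t_l)$ is a nonzero proper sum with at most $2N$ terms, and
$c_{k(b)}(h)=0$ unless $b\ge a$. No such $b$ lies in $G$. So $h$ is the
difference of two proper sums in $\Y_N^d(K)$ with the same data on $G$.
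\end{proof}

\begin{example}
For $d=1$ and $K=\Gamma$ with $|\Gamma|\ge2N$, the theorem recovers $y$ from the
coefficients on $\Gamma$ whenever $\Gamma$ contains the indices of the periodic
terms, which is the setting of \cite{DP}. For $d=2$, $\kappa\le1$ and $N=5$ the
cross has $27$ points, while the full grid in \cite{DH} has $121$.
\end{example}

\section{Recovery from Adaptively Chosen Coefficients}\label{sec:adaptive}

In Sections~\ref{sec:line}--\ref{sec:nonper} let $y\in\Y_N^d(\emptyset)$, so that
$L=2N$ and every $s$ is admissible.

\subsection{Representation of One Line via a Rational Function of Small Type}
\label{sec:line}

Let $\A_l$ be the unital algebra of operators on $V(y)$ generated by
$D_{l+1},\dots,D_d$. It contains the inverses of its invertible elements. The
operators $E(D_r)$ and $D_r-k$, $k\in\zz$, are invertible. For subspaces
$U,W\subset\A_0$ let $\rk(U,W)\le n(y)$ be the rank of the bilinear form
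$(u,w)\mapsto(uwy)(0)$ on $U\times W$. We have $\rk(xU,W)=\rk(U,xW)$ for
$x\in\A_0$. For $U\subset U'$ and $W\subset W'$,
\begin{equation}\label{super}
\rk(U,W')-\rk(U,W)\le\rk(U',W')-\rk(U',W).
\end{equation}
Indeed, with orthogonality taken with respect to the form, the left side is the
dimension of $(U\cap W^\perp)/(U\cap W'^\perp)$, and this space embeds into the
corresponding space for $U'$.

Let $0\le l\le d-1$ and $\bar a\le a$ in $[L]^l$. In the notation of
Section~\ref{sec:hankel}, put $\beta:=\lfloor\sigma/2\rfloor$ (componentwise),
$\gamma:=\sigma-\beta$, $u:=X^\beta$ and $w:=\omega X^\gamma$. We define the
$\A_l$-modules
\[
U^-:=\sum_{\mu\prec\beta}\A_lX^\mu,\quad U^+:=U^-+\A_lu,\qquad
W^-:=\sum_{\nu\prec\gamma}\A_l\,\omega X^\nu,\quad W^+:=W^-+\A_lw ,
\]
where $\mu,\nu\in\nn_0^l$. By the Cayley--Hamilton theorem, the generators with
$\mu,\nu\in\{0,\dots,N-1\}^l$ suffice for all four modules. We consider the four
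ranks $\rho^{\pm\pm}:=\rk(U^\pm,W^\pm)$, where the first sign refers to $U$, and
put
\[
\Delta:=\rho^{++}-\rho^{--},\qquad
\Theta:=2\rho^{++}-\rho^{+-}-\rho^{-+}\in[0,2N].
\]
For $l=0$ we have $U^-=W^-=\{0\}$ and $U^+=W^+=\A_0$. The next lemma shows that
for $l=d-1$ the line with prefix $a$ costs $\Theta$ coefficients.

\begin{lemma}\label{line}
Let $l=d-1$ and $j^*:=\rho^{++}-\rho^{+-}-\rho^{-+}+\rho^{--}$. From the
functions $F_s$, $s\prec\sigma$, one can compute a monic polynomial $\Pi$ without
integer zeros and a univariate sum $g$ such that $\deg\Pi+2j^*=\Theta$ and
\begin{equation}\label{small}
\Pi(k)\,c_k(F_\sigma)-c_k(g)=\frac{p^*(k)}{q^*(k)},\qquad k\in\zz,
\end{equation}
where $p^*,q^*$ are coprime polynomials with $\deg q^*=j^*$ and
$\deg p^*<\deg\Pi+j^*$.
\end{lemma}

\begin{proof}
1.\ Write $D:=D_d$ and $B(x,x'):=T_{d-1}xx'y$ for $x,x'\in\A_0$. The map $B$ is
$\cc[D]$-bilinear, and its values are univariate sums. If $W$ is a
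$\cc[D]$-module, then $x\in W^\perp$ is equivalent to $B(x,W)=\{0\}$, since an
analytic function vanishes if all its derivatives at $0$ do.

Put $Z:=U^+\cap(W^-)^\perp$ and $Z^-:=Z\cap U^-$. The module $U^+/(U^-+Z)$ is
generated by $u$ and has dimension $\rho^{+-}-\rho^{--}$. Its annihilator is
generated by a monic divisor $p$ of $\chi_d$ of this degree. Choose $u'\in U^-$
with $\tilde u:=p(D)u-u'\in Z$. If $f(D)u+u''\in Z$ with $u''\in U^-$, then $p$
divides $f$. Therefore
\begin{equation}\label{Z}
Z=Z^-+\cc[D]\tilde u .
\end{equation}
In the same way we obtain a monic divisor $q$ of $\chi_d$ of degree
$\rho^{-+}-\rho^{--}$ and $w'\in W^-$ such that $\tilde w:=q(D)w-w'$ satisfies
$B(U^-,\tilde w)=\{0\}$. Let
\[
\Pi:=pq,\qquad g:=q(D)B(u',w)+p(D)B(u,w')-B(u',w').
\]
Since $B(X^\mu,\omega X^\nu)=F_{\mu+\nu}$, the values of $B$ on $U^+\times W^-$
and on $U^-\times W^+$ are given by the $F_s$ with $s\prec\sigma$ and their
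derivatives. So $p$, $q$ and coordinates of $u'$, $w'$ are found by solving
linear systems, trying the degrees $0,1,\dots,N$ in turn. This yields $\Pi$ and
$g$. The degrees of $p$ and $q$ give $\deg\Pi+2j^*=\Theta$.

2.\ We show that $h:=B(\tilde u,\tilde w)=\Pi(D)F_\sigma-g$ has order $j^*$. The
kernel of $x\mapsto B(x,w)$ on $Z$ is $U^+\cap(W^+)^\perp$, and on $Z^-$ it is
$U^-\cap(W^+)^\perp$. Hence
\[
\dim B(Z,w)=\rho^{++}-\rho^{+-},\qquad
\dim B(Z^-,w)=\rho^{-+}-\rho^{--}=\deg q .
\]
For $x\in Z$ we have $q(D)B(x,w)=B(x,\tilde w)$, which is zero if $x\in Z^-$. By
\eqref{Z}, $q(D)$ maps $B(Z,w)$ onto $\cc[D]h=V(h)$. The kernel of this map
contains $B(Z^-,w)$, and it has dimension at most $\deg q$ because it consists of
solutions of a differential equation of that order. Thus
$n(h)=\rho^{++}-\rho^{+-}-\deg q=j^*$.

3.\ By \eqref{parts}, the left side of \eqref{small} is $R_h(k)$ plus a
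polynomial of degree less than $\deg\Pi$. By Lemma~\ref{uni}, $R_h$ vanishes at
infinity and its reduced denominator has degree $j^*$. This proves \eqref{small}.
\end{proof}

\subsection{The Total Cost of All Lines}

The operators in \eqref{Fs}, read as products of $E(D_r)$ and powers of the
$D_r-k_{r,i}$, are defined for every array $(k_{r,i})_{r\in[d],\,i\in[L]}$ of
complex numbers with $\chi_r(k_{r,i})\ne0$, even if entries coincide. So are the
ranks $\rho^{\pm\pm}$. We call an integer array \emph{regular} (for $y$) if its
entries are distinct for each $r$ and if, for all $l\le d-1$ and all $\bar a\le a$
in $[L]^l$, each of the four ranks takes its maximal value over these complex
arrays.

We write $\Delta_a$ and $\Theta_a$ for the numbers belonging to the pair $(a,a)$.
Exchanging $k_{r,a_r}$ and $k_{r,\bar a_r}$ for every $r$ turns the ranks of the
pair $(a,\bar a)$ into those of $(\bar a,\bar a)$. Their maximal values therefore
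agree, and
\begin{equation}\label{exchange}
\text{for a regular array, $(a,\bar a)$ and $(\bar a,\bar a)$ have the same four
ranks.}
\end{equation}

\begin{lemma}\label{sum}
For a regular array,
$\displaystyle\sum_{a\in[L]^{d-1}}\Theta_a\le(2^{d-1}+1)\,n(y)$.
\end{lemma}

\begin{proof}
We prove for $0\le l\le d-2$ and $a\in[L]^l$ that
\begin{equation}\label{rec}
\sum_{b=1}^L\Delta_{(a,b)}\le2\Delta_a,\qquad
\sum_{b=1}^L\Theta_{(a,b)}\le\Theta_a+\Delta_a .
\end{equation}
For $l=0$ we have $\Delta\le n(y)$ and $\Theta\le2n(y)$. So \eqref{rec} implies by
induction that the sums of $\Delta_a$ and $\Theta_a$ over $[L]^l$ are at most
$2^ln(y)$ and $(2^l+1)n(y)$, respectively, which proves the lemma.

1.\ Let $U^\pm,W^\pm,u,w,\rho^{\pm\pm}$ belong to $a$, and mark the objects
belonging to $(a,b)\in[L]^{l+1}$ by the subscript $b$. Write $D:=D_{l+1}$ and
$k_m:=k_{l+1,m}$, and for $i,j,b\ge0$ let
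\[
U[i]:=U^-+\sum_{m=0}^{i-1}\A_{l+1}D^mu,\qquad
W[j]:=W^-+\sum_{m=0}^{j-1}\A_{l+1}D^mw,
\]
\[
G_b:=E(D)\prod_{m=1}^b(D-k_m)^{-1}.
\]
Fix $b\in[L]$ and put $i:=\lceil b/2\rceil$, $j:=b+1-i$ and $x:=(D-k_b)^{-1}$.
Passing from $a$ to $(a,b)$ appends $i-1$ to $\beta$ and $j-1$ to $\gamma$, and it
multiplies $\omega$ by $G_{b-1}x^{2-b}$. We have $\A_{l+1}[x]=\A_l$ and
$\sum_{m<i}\A_{l+1}x^m=x^{i-1}\sum_{m<i}\A_{l+1}D^m$. Moreover, every invertible
element of $\A_l$ maps $U^\pm$ and $W^\pm$ onto themselves. Hence
\begin{align*}
U_b^+&=x^{i-1}U[i],& W_b^+&=G_{b-1}x^{j+1-b}\,W[j],\\
U_b^-&=x^{i-2}U[i-1],& W_b^-&=G_{b-1}x^{j-b}\,W[j-1].
\end{align*}
Moving the powers of $x$ to the second argument gives
\begin{equation}\label{four}
\begin{aligned}
\rho_b^{++}&=\rk(U[i],G_bW[j]),\\
\rho_b^{+-}&=\rk(U[i],G_{b-1}W[j-1]),\\
\rho_b^{-+}&=\rk(U[i-1],G_{b-1}W[j]),\\
\rho_b^{--}&=\rk(U[i-1],(D-k_b)G_{b-1}W[j-1]).
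\end{aligned}
\end{equation}
All these ranks lie between $\rho^{--}$ and $\rho^{++}$. Put $t_b:=\rho_b^{++}$
and $t_0:=t_{-1}:=\rho^{--}$.

2.\ Let $b\ge3$. If $k_b$ is replaced by $k_{b-1}$, the last rank in \eqref{four}
becomes $\rk(U[i-1],G_{b-2}W[j-1])=t_{b-2}$. By regularity,
$\rho_b^{--}\ge t_{b-2}$. This also holds for $b\le2$. Hence
\[
\sum_{b=1}^L\Delta_{(a,b)}\le\sum_{b=1}^L(t_b-t_{b-2})\le2\Delta_a .
\]

3.\ If $b$ is odd, then \eqref{four} gives $\rho_b^{-+}\ge t_{b-1}$, with
equality for $b\ge3$. We bound $\rho_b^{++}-\rho_b^{+-}$ by \eqref{super},
enlarging $U_b^+$ to $U^+$, which absorbs the invertible factors in $W_b^\pm$.
Thus
\[
\Theta_{(a,b)}\le t_b-t_{b-1}+\rk(U^+,W[j])-\rk(U^+,W[j-1]),\qquad j=(b+1)/2 .
\]
If $b$ is even, then $\rho_b^{+-}=t_{b-1}$, and in the same way
\[
\Theta_{(a,b)}\le t_b-t_{b-1}+\rk(U[i],W^+)-\rk(U[i-1],W^+),\qquad i=b/2 .
\]
Summation over $b$ gives three telescoping sums. They are bounded by $\Delta_a$,
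by $\rho^{++}-\rho^{+-}$ and by $\rho^{++}-\rho^{-+}$. This proves \eqref{rec}.
\end{proof}

\begin{example}
Let $d=2$, and let $y$ be proper with $N$ terms whose second frequency components
are distinct. Then $\A_1=\A_0$, so $\Theta_1=2N$, $\Theta_2=N$ and $\Theta_a=0$
for $a\ge3$. If instead all second components coincide, then $\A_1=\cc$ and
$\Theta_a\le2$ for every $a$. The useful indices thus depend strongly on $y$.
\end{example}

\subsection{Recovery of Sums Containing only Non-$P$-periodic Components}
\label{sec:nonper}

The degree $j^*$ in Lemma~\ref{line} is not known in advance. One extra
coefficient suffices to find it, but we cannot afford this on each of the
$L^{d-1}$ lines. We therefore group the lines into random blocks and use
\eqref{exchange} to test only once per block. Whenever a linear system has
several solutions, one is chosen by a fixed rule.

\begin{algorithm}\label{alg}
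\textbf{Input:} $d$, $N$, an integer $J\ge2$, $\eta\in(0,1)$, and access to the
Fourier coefficients of $y$.
\begin{enumerate}
\item Let $L:=2N$ and $\Omega:=[\,\lceil8d^2L^{3d+1}/\eta\rceil\,]$. Draw the
nodes $k_{r,i}$, $r\in[d]$, $i\in[L]$, and a test index $\zeta$ independently and
uniformly from $\Omega$.
\item For every $r\in[d-1]$, mark each $m\in[L]$ with probability
$\min\{1,J/m\}$, all independently. Let $\tau_r(b)$ be the largest marked
$m\le b$, and put $\tau(a):=(\tau_r(a_r))_{r\in[d-1]}$.
\item For $a\in[L]^{d-1}$ in lexicographic order, with $\bar a:=\tau(a)$:
\begin{enumerate}
\item Compute $\Pi$, $g$ and $F_\sigma-\theta y_a$ by Lemmas~\ref{known}
and~\ref{line}. The left side $e_k$ of \eqref{small} can now be obtained by
reading the single coefficient $c_{(k(a),k)}(y)$.
\item For $j\in\nn_0$, let the $j$-th candidate be a pair of polynomials
$(\tilde p,\tilde q)\ne(0,0)$ with $\deg\tilde p<\deg\Pi+j$, $\deg\tilde q\le j$
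and
\[
\tilde q(k)\,e_k=\tilde p(k)\qquad\text{for }k=k_{d,i},\ 1\le i\le\deg\Pi+2j .
\]
It exists because there is one more unknown than there are equations. If
$a=\bar a$, try $j=0,1,\dots$ until the candidate satisfies
$\tilde q(\zeta)e_\zeta=\tilde p(\zeta)$, and store this $j$ as $j_a$. If
$a\ne\bar a$, take the candidate with $j=j_{\bar a}$.
\item Insert the reduced fraction $\tilde p/\tilde q$ for $p^*/q^*$ in
\eqref{small}, and solve for the grid coefficients on the line with prefix $a$.
\end{enumerate}
\item Compute $y$ from the completed grid by Lemma~\ref{grid}.
\end{enumerate}
The algorithm gives up if two nodes of one coordinate coincide or if a step
cannot be carried out, in particular if more than $L$ nodes are requested on a
line.\\
\textbf{Output:} $M$ and $\lambda_j$, $p_j$ for $j=1,\dots,M$.
\end{algorithm}

\begin{theorem}\label{main}
Let $y\in\Y_N^d(\emptyset)$. With probability at least $1-\eta$,
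Algorithm~\ref{alg} returns $y$, after a number of operations that is polynomial
in $N$ for fixed $d$. All indices that it reads lie in $\Omega^d$, and their
expected number is at most
\begin{equation}\label{exact}
\Big(\frac J{J-1}\Big)^{d-1}(2^{d-1}+1)\,n(y)+\big(J(1+\ln(2N))\big)^{d-1}+1 .
\end{equation}
For $J=1+\lceil N^{1/d}\rceil$ this gives \eqref{count}. For $d=1$ it equals
$2n(y)+2$.
\end{theorem}

\begin{proof}
We use the Schwartz--Zippel lemma \cite{Sch,Zi}: a nonzero polynomial of total
degree $m$ vanishes with probability at most $m/|\Omega|$ if its variables are
drawn independently and uniformly from $\Omega$.

1.\ \emph{Regularity.} Each rank $\rho^{\pm\pm}$ is the rank of a matrix with
entries $(v\,\omega X^sy)(0)$, where $v\in\A_l$ does not depend on the nodes and
$0\le s_r\le2N-2$. The operator $\chi_r(k)(D_r-k)^{-1}$ is a polynomial in $k$ of
degree less than $N$. Multiply the matrix by the nonzero number
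\[
\prod_{r=1}^l\Big(\chi_r(k_{r,a_r})^{2N}\prod_{i<\bar a_r}\chi_r(k_{r,i})\Big).
\]
Since $|\bar a_r-2-s_r|<2N$, the entries become polynomials in the nodes of total
degree at most $5dN^2$. The maximal rank is at most $N$. It is therefore attained
wherever a certain nonzero minor of degree at most $5dN^3$ does not vanish. There
are at most $4dL^{2d-2}$ ranks to consider. Taking coinciding nodes into account,
the array fails to be regular with probability at most
\[
(20d^2N^3L^{2d-2}+dL^2/2)/|\Omega|\le3d^2L^{2d+1}/|\Omega| .
\]

2.\ \emph{The tests.} Fix a regular array, and consider the candidates that arise
when all earlier lines are correct. They do not depend on $\zeta$. For the $j$-th
candidate, the polynomial $\tilde qp^*-\tilde pq^*$ has degree less than
$\deg\Pi+j+j^*$ and at least $\deg\Pi+2j$ zeros. For $j=j^*$ it vanishes, so
$\tilde q\ne0$ and $\tilde p/\tilde q=p^*/q^*$. For $j<j^*$ it does not vanish,
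since otherwise $q^*$ would divide $\tilde q$ and hence $\tilde q=\tilde p=0$.
Such a candidate passes the test for at most $2N$ values of $\zeta$.

Let $\mathcal G$ be the event that the array is regular and that, for all pairs
$(a,a)$ with $a\in[L]^{d-1}$, no candidate with $j<j^*$ passes the test. There
are at most $NL^{d-1}$ such candidates. So the complement of $\mathcal G$ has
probability at most $4d^2L^{2d+1}/|\Omega|\le\eta/(2L^d)$. The event $\mathcal G$
is independent of the marks.

3.\ \emph{Correctness.} Assume $\mathcal G$ and argue by induction on $a$. If
$a=\bar a$, the algorithm finds $j_a=j^*$ and reads at most $\Theta_a+1$
coefficients. If $a\ne\bar a$, then $\bar a\prec a$ and $\tau(\bar a)=\bar a$, so
$j_{\bar a}$ has been stored. By \eqref{exchange} it is the correct degree for
$(a,\bar a)$, and $\Theta_{\bar a}$ coefficients are read. In both cases the $L$
nodes suffice because $\Theta\le2N$, and the line is computed correctly. Hence
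the output is $y$. There are $L^{d-1}$ lines, and each needs linear algebra of
polynomial size for fixed $d$.

4.\ \emph{The count.} On $\mathcal G$ the number of coefficients read is at most
\begin{equation}\label{reads}
\sum_{\bar a\in[L]^{d-1}}\Theta_{\bar a}\prod_{r=1}^{d-1}|\tau_r^{-1}(\bar a_r)|
\;+\;|\{a:\tau(a)=a\}| .
\end{equation}
For $m<J$ we have $|\tau_r^{-1}(m)|=1$. For $b\ge m\ge J$ put
$\alpha_b:=\prod_{i=m+1}^b(1-J/i)$. Then
$(J-1)\alpha_b=b\alpha_b-(b+1)\alpha_{b+1}$, and so
\[
\mathbb E\,|\tau_r^{-1}(m)|=\frac Jm\sum_{b=m}^L\alpha_b\le\frac J{J-1}.
\]
The expected number of marks in one coordinate is at most $J(1+\ln L)$. By
independence and Lemma~\ref{sum}, the expectation of \eqref{reads} over the marks
is bounded by the first two terms of \eqref{exact}. In every run at most
$L^d+L^{d-1}\le2L^d$ coefficients are read, so the complement of $\mathcal G$
contributes less than $1$.
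\end{proof}

\subsection{Recovery of Sums Containing also $P$-periodic Components}

\begin{theorem}\label{periodic}
Let $K\subset\zz$ be a given set with $\kappa\ge1$ elements, and let
$0<\eta<1$. There is a randomized adaptive algorithm that recovers each
$y\in\Y_N^d(K)$ with probability at least $1-\eta$, after a number of operations
polynomial in $N$ and $\kappa$ for fixed $d$. The expected number of coefficients
read is at most
\[
N\sum_{e=1}^d\binom de\kappa^{d-e}(2^{e-1}+1)
+O_{d,\kappa}\big(N^{1-1/d}\ln^{d-1}(2N)\big).
\]
\end{theorem}

\begin{proof}
Partition $\zz^d$ into parts in which $d-e$ coordinates have fixed values in $K$
and the other $e$ coordinates range over $\zz\setminus K$. There are
$\binom de\kappa^{d-e}$ parts for each $e$. The $\kappa^d$ coefficients with
$e=0$ are read directly. On a part with $e\ge1$, the coefficients of $y$ are
those of a slice $y'\in\Y_N^e(K)$, after renumbering the variables. By
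\eqref{rational} they are values of $R_{y'}$.

Put $Q:=\kappa+1$ and choose $k_0\in\zz$ such that $k_0+Q\zz$ does not meet $K$.
The operators $\tilde D_l:=(D_l-k_0)/Q$ on $V(y')$ have no integer eigenvalues.
Define
\[
\tilde y(t):=\big(\ee^{2\pi\ii\sum_lt_l\tilde D_l}\,v\big)(0),\qquad
v:=Q^{-e}\prod_{l=1}^eE(\tilde D_l)^{-1}E(D_l)\,y' .
\]
Applying $D_l$ to $\tilde y$ replaces $v$ by $\tilde D_lv$. Hence
$\tilde y\in\Y_N^e(\emptyset)$. With $\mathbf 1=(1,\dots,1)$, integration gives
\[
c_k(\tilde y)=\Big(\prod_{l=1}^eE(\tilde D_l)(\tilde D_l-k_l)^{-1}v\Big)(0)
=R_{y'}(k_0\mathbf 1+Qk)=c_{k_0\mathbf 1+Qk}(y'),\qquad k\in\zz^e .
\]
So every coefficient of $\tilde y$ is a coefficient of $y$. We recover $\tilde y$
by Theorem~\ref{main}, with failure probability $\eta/Q^d$ and
$J=1+\lceil N^{1/e}\rceil$. Then
$R_{y'}(z)=R_{\tilde y}((z-k_0\mathbf 1)/Q)$ yields all coefficients on the part.
After treating all parts, of which there are $Q^d$, we apply Lemma~\ref{grid}.
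Summing \eqref{count} over the parts gives the bound.
\end{proof}

\subsection{A Lower Bound}

A \emph{method} chooses each index from the values read so far and from a random
seed, and finally outputs a function. We assume only that the set of indices read
and the correctness of the output are measurable in the seed and the parameters
of $y$. The bound below for the order of a polynomial is classical, see
\cite{Ia,BR}.

\begin{theorem}\label{lower}
Let $N\ge2$, let $s\in\nn_0$ be maximal with $2\binom{s+d}d\le N$, and put
\[
m:=\max\Big\{(d+1)N,\ \binom{2s+1+d}d\Big\}.
\]
If a method recovers each $y\in\Y_N^d(\emptyset)$ with probability at least
$1-\eta$, then for some such $y$ it reads at least $(1-\eta)m$ coefficients in
expectation. Moreover, $\binom{2s+1+d}d\ge2^{d-1}N-O_d(N^{1-1/d})$.
\end{theorem}

\begin{proof}
Let $p$ be a polynomial of degree at most $2s+1$. It has $\binom{s+d}d$
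derivatives of order at most $s$, and its other derivatives have degree at most
$s$. So $p(t)\ee^{2\pi\langle\lambda,t\rangle}$ has order at most $N$. For a
fixed $\lambda$ without periodic components, these functions have
$\binom{2s+1+d}d$ free parameters. Proper sums with $N$ terms have locally
$(d+1)N$ free parameters. Hence there are an open ball $O\subset\cc^m$ and an
injective map $\xi\mapsto y_\xi$ from $O$ to $\Y_N^d(\emptyset)$ such that every
$c_k(y_\xi)$ is holomorphic in $\xi$.

Fix the seed and a set $\Gamma\subset\zz^d$ with $|\Gamma|<m$. Let $S_\Gamma$ be
the set of $\xi$ for which the method reads exactly the indices in $\Gamma$ and
outputs $y_\xi$. The map $\xi\mapsto(c_k(y_\xi))_{k\in\Gamma}$ is injective on
$S_\Gamma$, since equal data lead to the same run. Outside a null set this map
has locally constant rank less than $m$, so in suitable local coordinates it does
not depend on the last coordinate. By Fubini's theorem, $S_\Gamma$ is a null set.

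There are countably many $\Gamma$. Integrating over the seed, we find a $\xi$ for
which the method is correct after fewer than $m$ coefficients with probability
zero. For $y_\xi$ it reads at least $m$ coefficients with probability at least
$1-\eta$. The last assertion follows from
$N<2\binom{s+1+d}d=2s^d/d!+O_d(N^{1-1/d})$ and $\binom{2s+1+d}d\ge(2s)^d/d!$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In every fixed dimension, an extended exponential sum of order at most $N$, with
periodic indices in a fixed finite set, can be recovered with high probability
from an expected number of $O(N)$ exact, adaptively chosen Fourier coefficients.
Without periodic components, and for failure probability tending to zero, the
optimal leading constant is $2$ for $d=1$ and $3$ for $d=2$. For $d\ge3$ our
algorithm has the constant $2^{d-1}+1$ and our lower bound has $2^{d-1}$, and we
have not closed this gap. We also leave open whether a fixed index set of linear
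size admits recovery with polynomially many operations, and how the algorithms
should be modified for noisy data.

\small
\begin{thebibliography}{99}
\bibitem{BR} A.~Bernardi and K.~Ranestad. On the cactus rank of cubic forms.
\emph{J. Symbolic Comput.} 50 (2013), 291--297.
\bibitem{BF} J.~Berthomieu and J.-C.~Faug\`ere. In-depth comparison of the
Berlekamp--Massey--Sakata and the Scalar-FGLM algorithms: the adaptive variants.
arXiv:1806.00978.
\bibitem{CL} A.~Cuyt and W.-s.~Lee. Multivariate exponential analysis from the
minimal number of samples. \emph{Adv. Comput. Math.} 44 (2018), 987--1002.
\bibitem{DH} N.~Derevianko and L.~A.~H\"ubner. Parameter estimation for
multivariate exponential sums via iterative rational approximation.
arXiv:2504.19157.
\bibitem{DP} N.~Derevianko and G.~Plonka. Exact reconstruction of extended
exponential sums using rational approximation of their Fourier coefficients.
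\emph{Anal. Appl.} 20 (2022), arXiv:2103.07743.
\bibitem{DKP} B.~Diederichs, M.~N.~Kolountzakis and E.~Papageorgiou. How many
Fourier coefficients are needed? arXiv:2107.10348.
\bibitem{FR} G.-L.~Feng and T.~R.~N.~Rao. Decoding algebraic-geometric codes up
to the designed minimum distance. \emph{IEEE Trans. Inform. Theory} 39 (1993),
37--45.
\bibitem{Ia} A.~Iarrobino. Compressed algebras: Artin algebras having given socle
degrees and maximal length. \emph{Trans. Amer. Math. Soc.} 285 (1984), 337--378.
\bibitem{KL} E.~Kaltofen and W.-s.~Lee. Early termination in sparse interpolation
algorithms. \emph{J. Symbolic Comput.} 36 (2003), 365--400.
\bibitem{Mo} B.~Mourrain. Polynomial-exponential decomposition from moments.
\emph{Found. Comput. Math.} 18 (2018), 1435--1492.
\bibitem{PPD} M.~Petz, G.~Plonka and N.~Derevianko. Exact reconstruction of
sparse non-harmonic signals from Fourier coefficients. arXiv:2011.13346.
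\bibitem{SH} K.~Saints and C.~Heegard. On hyperbolic cascaded Reed--Solomon
codes. In \emph{AAECC-10}, Lecture Notes in Comput. Sci. 673, Springer, 1993,
291--303.
\bibitem{Sak} S.~Sakata. Extension of the Berlekamp--Massey algorithm to $N$
dimensions. \emph{Inform. and Comput.} 84 (1990), 207--239.
\bibitem{Sa} T.~Sauer. Prony's method in several variables: symbolic solutions by
universal interpolation. \emph{J. Symbolic Comput.} 84 (2018), 95--112.
\bibitem{Sch} J.~T.~Schwartz. Fast probabilistic algorithms for verification of
polynomial identities. \emph{J. ACM} 27 (1980), 701--717.
\bibitem{Zi} R.~Zippel. Probabilistic algorithms for sparse polynomials. In
\emph{EUROSAM '79}, Lecture Notes in Comput. Sci. 72, Springer, 1979, 216--226.
\end{thebibliography}

\end{document}
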